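# Locking Time of Hybrid Attitude Observers on SO(3) with Large Gyro Bias Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a hybrid attitude observer takes to recover from a large gyro bias error. We consider constant-gain gradient observers that switch with hysteresis among smooth synergistic error functions, without noise or bias projection. When the bound on the angular velocity is sufficiently large, the worst-case locking time is quadratic in the bias error if some flow set contains a closed geodesic of SO(3), and linear otherwise. We find the exact leading constant in both cases, and the exact threshold for the tolerable rate of bias drift. Any three error functions that are affine in the attitude error leave a closed geodesic in a flow set. We construct four affine error functions that do not, for any weighted set of non-collinear reference directions. Four is therefore the least number of affine modes that gives linear locking under every bound on the angular velocity.

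## I. Introduction

The complementary filter [1] estimates attitude and gyro bias directly on the special orthogonal group. The topology of the group forces it to have undesired equilibria [2], near which convergence is slow. In attitude control, such equilibria have been removed by switching with hysteresis among synergistic error functions [3], [4]. Wu, Kaufman and Lee [5] applied this to estimation. Their observer has one nominal and two expelling error functions, all affine in the attitude error, and its switching is designed to shorten the transient after a large *attitude* error.

The estimation error has a second component, the *bias* error, which is the only one that can be arbitrarily large. A large bias error makes the estimated frame spin relative to the body, and the observer must stop this spin before it can converge. We ask whether switching helps with this task, and how many modes it takes to help.

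The existing analyses do not answer this. The argument of [5] bounds the number of jumps but gives no convergence time. The closest result is due to Berkane, Abdessameud and Tayebi [6], [7], who prove exponential convergence for error functions obtained by angular warping. Without projection, the rate supplied by the proof of [7, Theorem 1] is of order $\sigma^{-2}$ for an initial bias error of size $\sigma$. This gives a convergence time of order at most $\sigma^2\log\sigma$. Observers in an ambient linear space [8] and observers that reset the attitude estimate [9] have a different structure and are not considered here.

The question is suggested by a classical fact about phase-locked loops [10]. Their pull-in time is quadratic in the frequency offset with a memoryless phase detector, and linear with a phase-frequency detector, which has a discrete memory. On a circle, a slipping phase must cross every switching point. On SO(3), a spinning error follows one of a four-parameter family of closed geodesics, and it may avoid switching altogether.

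The first contribution of this paper is an exact asymptotic formula for the worst-case locking time of constant-gain synergistic observers, under a sufficiently large bound on the angular velocity. Hysteresis acts on the bias error like dry friction, with a strength proportional to the least mean number of jumps per revolution of a closed geodesic. The same quantity is the threshold for tolerable bias drift.

The second contribution is to decide how many affine modes make this friction positive. It vanishes for any three, and also for the warped pair of [6]. For the observer of [5], the locking time is at least quadratic even for arbitrarily slow motions. We then give an observer with four affine modes whose locking time is linear, which is the best order possible in this class.

The problem is formulated in Section II, and prior observers are summarized in Section III. The locking time is determined in Section IV, and the four-mode observer is presented in Section V. Proofs are given in the Appendix.

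## II. Problem Formulation

The attitude $R\in\mathsf{SO}(3)$ of a rigid body satisfies
$$\dot R=R\hat\Omega=\hat\omega R,$$
where $\Omega$ and $\omega=R\Omega$ are the angular velocity in the body-fixed frame and in the inertial frame, and $\hat xy=x\times y$. Distance on $\mathsf{SO}(3)$ is measured by the rotation angle.

The measurements are
$$v_i^B=R^Tv_i^I,\qquad \Omega_y=\Omega+\gamma,$$
where the $v_i^I$ are known unit vectors, not all collinear, and $\gamma$ is the gyro bias. The angular velocity is measurable and the bias is Lipschitz, with
$$\|\Omega\|\le\omega_{\max},\qquad \|\dot\gamma\|\le D.$$
The bias is constant ($D=0$) unless stated otherwise.

For positive weights $k_i$, let $K=\sum_ik_iv_i^I(v_i^I)^T$. We choose the inertial axes $u_1,u_2,u_3$ such that
$$K=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3),\qquad \lambda_1\ge\lambda_2\ge\lambda_3\ge0,\qquad\lambda_2>0 .$$
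The vectors $b_i=R^Tu_i$ are fixed linear combinations of two non-collinear measurements and their cross product. We wish to determine the time needed to estimate $(R,\gamma)$ as a function of the initial bias error.

## III. Hybrid Attitude Observers on SO(3)

### A. Error Variables

Let $\bar R$ and $\bar\gamma$ be the estimates, and define
$$E=\bar RR^T,\qquad\tilde\gamma=\gamma-\bar\gamma,\qquad w=R\tilde\gamma .$$
Let $\Psi_m\ge0$ be smooth error functions of $E$, indexed by a finite set of modes. Their gradients $g_m(E)\in\mathbb R^3$ are defined by
$$g_m(E)\cdot x=\tfrac{d}{ds}\Psi_m(E\exp(s\hat x))\big|_{s=0}.$$
Let $P$ and $G$ be the maxima of $\Psi_m$ and $\|g_m\|$ over all modes and attitudes.

For a hysteresis gap $\delta>0$, define the excess and the flow set of mode $m$ by
$$\Delta_m=\Psi_m-\min_{m'}\Psi_{m'},\qquad \mathcal C_m=\{E:\Delta_m(E)\le\delta\}.$$
The family is *synergistic* if $\min_m\Psi_m(I)=0$, and if $g_m(E)=0$ with $E\in\mathcal C_m$ occurs only when $E=I$ and $\Psi_m(I)=0$.

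### B. Hybrid Attitude Observer

For constant gains $k_R,k_I>0$, the observer is
$$\dot{\bar R}=\bar R(\Omega_y-\bar\gamma+k_Re_H)^\wedge,\qquad\dot{\bar\gamma}=-k_Ie_H,\qquad e_H=-R^Tg_m(E).\tag{1}$$
As in [7], it may flow when $\Delta_m\le\delta$, and it may jump to any mode of zero excess when $\Delta_m\ge\delta$.

An error function is *affine* if $\Psi_m=c-\mathrm{tr}[A^TE]$ for a constant $c$ and a matrix $A$. With $\bar b_i=\bar R^Tu_i$, one has $E_{ij}=\bar b_i\cdot b_j$, and the innovation is simply $e_H=\sum_{i,j}A_{ij}\,b_j\times\bar b_i$.

The complementary filter has the single affine mode $\Psi_0=\mathrm{tr}[K(I-E)]$. The three modes of [5] are
$$\Psi_0,\qquad\Psi_0+\lambda_i(\alpha-1+E_{ii}+\beta E_{i3})\quad(i=1,2),\tag{2}$$
with $1<\alpha<2$ and $|\beta|<\alpha-1$. The two modes of [6] have the form
$$\Psi_\pm=\mathrm{tr}\big[K\big(I-E^T\exp(\pm\vartheta(E)\hat u)\big)\big],\tag{3}$$
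with a fixed unit vector $u$ and a smooth angle $0\le\vartheta(E)\le\pi$.

Writing $d=R\dot\gamma$, the error dynamics of (1) are
$$\dot E=E(w-k_Rg_m)^\wedge,\qquad\dot w=\omega\times w-k_Ig_m+d.\tag{4}$$
Every bounded measurable pair $(\omega,d)$ arises from some motion and some bias.

Since $\Delta_m$ is $2G$-Lipschitz, $E$ travels at least $\delta/(2G)$ between jumps, and solutions exist for all $t\ge0$. We take the mode to be right-continuous. The Lyapunov function of [5],
$$\mathcal V=\Psi_m+\frac{\|w\|^2}{2k_I},$$
satisfies $\dot{\mathcal V}=-k_R\|g_m\|^2+w\cdot d/k_I$, and it drops by exactly $\delta$ at each jump after $t=0$. If there are $J$ jumps in $(t_0,t_1]$, it follows that
$$\tfrac12\|w\|^2\Big|_{t_0}^{t_1}=\int_{t_0}^{t_1}w\cdot d\,dt-k_I\Big(\delta J+k_R\int_{t_0}^{t_1}\|g_m\|^2dt+\Psi_m\Big|_{t_0}^{t_1}\Big).\tag{5}$$

Fix a tolerance $v>0$. The *locking time* $T(\sigma)$ is the supremum of the first time at which $\mathcal V\le v$. It is taken over all motions with $\|\Omega\|\le\omega_{\max}$ and constant bias, and all solutions with $\|\tilde\gamma(0)\|\le\sigma$. Since $\|\dot{\bar\gamma}\|\le k_IG$, no observer of the form (1) has a sublinear locking time.

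## IV. Locking Time on SO(3)

### A. Switching Along Closed Geodesics

When $\|w\|$ is large, the attitude error in (4) nearly follows a closed geodesic
$$c(\theta)=E_0\exp(\theta\hat a),\qquad\|a\|=1.$$
We call a closed geodesic *trapped* if it is contained in a single flow set.

An *itinerary* along $c$ is a run of the switching logic as $\theta$ increases from zero. It consists of jump points $0\le\theta_1<\theta_2<\cdots$ and modes $m_0,m_1,\dots$ such that, with $\theta_0=0$,

- $c(\theta)\in\mathcal C_{m_i}$ from $\theta_i$ up to the next jump point, or to the end of the run;
- $\Delta_{m_{i-1}}(c(\theta_i))=\delta$ and $\Delta_{m_i}(c(\theta_i))=0$ for $i\ge1$.

Let $n_L$ be the least number of jumps of an itinerary over $[0,2\pi L]$, among all closed geodesics. Cutting an itinerary in two gives $n_{L+L'}\ge n_L+n_{L'}$. Also $n_L\le4\pi LG/\delta$. By Fekete's lemma, the *switching number*
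$$\nu=\lim_{L\to\infty}\frac{n_L}{L}=\sup_L\frac{n_L}{L}$$
exists and is finite. If there is a trapped geodesic, then $\nu=0$. Otherwise $\nu\ge n_1\ge1$. Define
$$F=\frac{k_I\delta\nu}{2\pi}.$$
When there is a trapped geodesic, also define
$$\kappa=\min\Big\{\frac1{2\pi}\int_0^{2\pi}\|g_m(c(\theta))\|^2d\theta\;:\;c\subset\mathcal C_m\Big\},$$
where both $m$ and $c$ vary. The minimum is attained by compactness, and it is positive for a synergistic family.

### B. Locking Time and Drift Tolerance

**Proposition 1.** *Consider the observer (1) with a synergistic family. There is a constant $\omega_*$, depending only on the observer, such that the following holds as $\sigma\to\infty$, for every $\omega_{\max}\ge\omega_*$ and every $v>0$.*

*(i) If there is no trapped geodesic, then*
$$T(\sigma)=(1+o(1))\,\frac{\sigma}{F},$$
*and every solution with $\|\tilde\gamma(0)\|=\sigma$ jumps $\sigma^2/(2k_I\delta)+O(\sigma)$ times.*

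*(ii) If there is a trapped geodesic, then*
$$T(\sigma)=(1+o(1))\,\frac{\sigma^2}{2k_Ik_R\kappa}.$$

*The upper bounds on $T$ and the count of jumps hold for every $\omega_{\max}\ge0$.*

*Proof:* See Appendix A.

In case (i), the jumps remove all but a vanishing fraction of $\mathcal V$, and the leading term does not depend on $k_R$. The constant $F$ also determines whether the observer can catch a drifting bias.

**Proposition 2.** *Consider the observer (1) with a synergistic family, and let $\|\dot\gamma\|\le D$.*

*(i) If $D<F$, then for every $\omega_{\max}$ there is a finite bound on $\limsup_{t\to\infty}\mathcal V$ that is common to all motions and initial conditions. This bound tends to zero as $D\to0$.*

*(ii) If $D>F$ and $\omega_{\max}\ge\omega_*$, then $\|\tilde\gamma(t)\|\to\infty$ for some motion, bias and solution.*

*Proof:* See Appendix B.

In particular, an observer with a trapped geodesic can diverge under an arbitrarily slow drift.

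## V. Attitude Observer on SO(3) with Linear Locking Time

### A. Obstruction for Three Affine Modes

**Proposition 3.** *Every family of at most three affine error functions has a trapped geodesic, for every $\delta>0$. The same holds for every pair of the form (3).*

*Proof:* See Appendix C.

Whenever such a family is synergistic, it falls under Proposition 1(ii) and has $F=0$, however it is tuned. The motions used for the lower bound in Proposition 1 may oscillate rapidly. For the observer of [5], gentle motions suffice.

**Proposition 4.** *Consider the observer (1) with the modes (2) and any $\delta>0$. For every $\omega_{\max}>0$,*
$$\liminf_{\sigma\to\infty}\frac{T(\sigma)}{\sigma^2}\ge\frac1{2k_Ik_RG^2}.$$
*This holds even for motions whose angular acceleration is bounded by a constant independent of $\sigma$. The corresponding solutions do not jump before $\|\tilde\gamma\|$ has fallen to a level independent of $\sigma$.*

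*Proof:* See Appendix D.

### B. Expelling Attitude Error Functions

Let $(q_0,q_1,q_2,q_3)$ be a unit quaternion of $E$. A closed geodesic lifts to a great circle, so it meets each hyperplane $q_m=0$. It therefore suffices to use four modes and to expel mode $m$ from the whole hyperplane $q_m=0$, as well as from its undesired critical points. The resulting partition resembles the choice of the largest quaternion component in Shepperd's algorithm [11].

We keep the nominal function $\Psi_0$. For each cyclic permutation $(j,k,l)$ of $(1,2,3)$, we add
$$\Psi_j=\Psi_0+\frac{\lambda_k+\lambda_l}{16}\big(4+8\,\mathrm{tr}[E]-4E_{jj}+E_{kl}-E_{lk}\big).\tag{6}$$

**Proposition 5.** *Choose the hysteresis gap such that*
$$0<\delta<\tfrac{3}{40}(\lambda_2+\lambda_3).$$
*Then $\Psi_0,\dots,\Psi_3$ are synergistic and have no trapped geodesic. Their switching number satisfies $1\le\nu\le2$, and $\nu=2$ for all sufficiently small $\delta$. Consequently, for every $\omega_{\max}$,*
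$$T(\sigma)\le(1+o(1))\frac{2\pi\sigma}{k_I\delta},$$
*and the errors are ultimately bounded whenever $D<k_I\delta/(2\pi)$. For sufficiently small $\delta$ and $\omega_{\max}\ge\omega_*$, one has $T(\sigma)=(1+o(1))\pi\sigma/(k_I\delta)$.*

*Proof:* See Appendix E.

Repeated eigenvalues of $K$ are allowed, as is the case of only two measured directions. The proof also shows that the observer coincides with the complementary filter whenever the attitude error is at most $90^\circ$.

## VI. Conclusions

For the synergistic observers (1), switching gives linear recovery from large bias errors, under every bound on the angular velocity, exactly when no flow set contains a closed geodesic. Three affine modes cannot meet this condition, and four can. The analysis assumes noise-free measurements. It leaves open whether some three affine modes, other than (2), give linear locking when the motion is restricted to be slow.

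## Appendix

### A. Proof for Proposition 1

We allow a drift $D\ge0$ wherever it is needed for Proposition 2.

*a) Bounded errors:* Let $0<v<v'$. We claim that there is $\eta>0$ such that, if $D\le\eta$,
$$v\le\mathcal V(t_0)\le v'\quad\Longrightarrow\quad\mathcal V(t_0+1)\le\mathcal V(t_0)-\eta.\tag{7}$$
Otherwise there is a sequence of solutions on $[0,1]$ with $\mathcal V(0)\in[v,v']$, $D\to0$, and $\delta J+k_R\int\|g_m\|^2dt\to0$. Eventually they have no jumps.

By the Arzelà–Ascoli theorem, a subsequence has a fixed mode $m$ and converges uniformly to some $(E,w)$ with $E\in\mathcal C_m$ and $g_m(E)\equiv0$. Synergy gives $E\equiv I$ and $\Psi_m(I)=0$. The integral form of the first equation of (4) then gives $w\equiv0$. This contradicts $\mathcal V(0)\ge v$.

Thus, for a constant bias, locking takes a uniformly bounded time once $\|w\|$ is below any fixed level $r$. It remains to estimate the first time $t_r$ at which $\|w\|\le r$. We always take $r^2>2k_Iv$, so that locking does not occur before $t_r$.

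*b) Short windows:* Fix an integer $L$ and $\varepsilon>0$. A *window* is an interval $[t_0,t_0+\tau]$ with
$$\sigma_0=\|w(t_0)\|\ge r,\qquad\tau=2\pi L/\sigma_0 .$$
On a window, $\|w\|$ changes by at most $(k_IG+D)\tau$. For sufficiently large $r$, we claim the following.

1. There are at least $n_L$ jumps in $(t_0,t_0+\tau]$.
2. If a trapped geodesic exists and the window has no jump, then $\int\|g_m\|^2dt\ge(\kappa-\varepsilon)\tau$ over the window.

By (4), $\dot w=O(\sigma_0)$, so $w-w(t_0)=O(1)$ on the window. With $\theta=\sigma_0(t-t_0)$ and $a=w(t_0)/\sigma_0$, we obtain
$$dE/d\theta=E\,(a+O(1/\sigma_0))^\wedge,\qquad0\le\theta\le2\pi L .$$
Suppose that a claim fails along a sequence with $\sigma_0\to\infty$. Pass to a subsequence on which the number of jumps and the list of modes are fixed, the jump points converge, and $E$ converges uniformly to a closed geodesic. The conditions defining an itinerary are closed, so the limit is an itinerary with the same number of jumps. This contradicts the definition of $n_L$ in the first case, and that of $\kappa$ in the second.

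*c) Upper bounds:* Suppose that $D<F$, and let $0<\varepsilon<F-D$. Apply (5) to a window and divide by $\sigma_0\tau=2\pi L$. As $\sigma_0\to\infty$,
$$\frac{\|w(t_0+\tau)\|-\sigma_0}{\tau}\le D-\frac{k_I(\delta n_L-P)}{2\pi L}+o(1).$$
Choose $L$, and then $r$, so large that the right-hand side is at most $-(F-D-\varepsilon)$. Placing windows end to end, and enlarging $r$ if necessary, gives
$$\|w(t)\|\le\|w(0)\|+1-(F-D-\varepsilon)t,\qquad0\le t\le t_r.\tag{8}$$
With $D=0$, this and (7) give the upper bound in (i).

The total number of jumps is at most $1+\mathcal V(0)/\delta$. Before locking, the flow lowers $\mathcal V$ by at most $k_RG^2T(\sigma)=O(\sigma)$, and the jumps account for the rest. This gives the count in (i).

In case (ii), take $L=1$. A window with a jump lowers $\mathcal V$ by at least $\delta$, which exceeds $k_R\kappa\tau$ for large $r$. A window without a jump lowers it by at least $k_R(\kappa-\varepsilon)\tau$. Hence $t_r\le\mathcal V(0)/(k_R(\kappa-\varepsilon))$, which gives the upper bound in (ii).

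*d) An itinerary with few jumps:* We show that some closed geodesic has an itinerary over $[0,\infty)$ with
$$\#\{i\ge1:\theta_i\le\theta\}\le\nu\Big(\frac{\theta}{2\pi}+1\Big)\quad\text{for all }\theta\ge0.\tag{9}$$
First, for each $L$, some itinerary over $[0,2\pi L]$ has at most $\nu k$ jumps in $[0,2\pi k)$ for every $k=1,\dots,L$. Suppose not, and let
$$\nu'=\min_{1\le k\le L}\frac{\lfloor\nu k\rfloor+1}{k}>\nu .$$
Any itinerary of $L'$ revolutions can then be cut into consecutive half-open pieces, each having $k\le L$ revolutions and at least $\nu'k$ jumps, and a remainder of fewer than $L$ revolutions. Thus $n_{L'}\ge\nu'(L'-L)$ for all $L'$, which contradicts the definition of $\nu$.

Now let $L\to\infty$. Along a diagonal subsequence, the geodesics converge, each mode $m_i$ is eventually constant, and each $\theta_i$ converges in $[0,\infty]$, where a missing jump is placed at infinity. The limit is an itinerary with at most $\nu k$ jumps in $[0,2\pi k)$ for every $k$. This implies (9).

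*e) A motion that realizes an itinerary:* Fix an itinerary over $[0,\infty)$ along $c(\theta)=E_0\exp(\theta\hat a)$, discarding any jump at $\theta=0$. We construct a solution that follows it for as long as $\|w\|\ge r$. Here $r$ is large and may depend on $D$. The constants in $O(\cdot)$ depend only on the observer.

The gradient is discontinuous at a jump, so a short detour is needed after each one. Fix a smooth function $\phi$ with $\phi(0)=0$, $\phi'(0)=1$, and $\phi=0$ on $[\delta/(8G),\infty)$. Between $\theta_i$ and the next jump point, let
$$x(\theta)=c(\theta)\exp(\phi(\theta-\theta_i)\hat z_i),$$
where $z_0=0$ and the small vectors $z_i$ are chosen below. Then $x'=x\hat b$, where
$$b=\exp(-\phi\hat z_i)a+\phi'z_i,\qquad b(\theta_i)=a+z_i,\qquad\|b-a\|+\|b'\|=O(\|z_i\|).$$
On a detour with $i\ge1$, we have $\Delta_{m_i}(x)\le\delta/4+O(\|z_i\|)<\delta$. The detour ends before the next jump point, and afterwards $x=c$ and $b=a$. The same modes and jumps are therefore admissible along $x$.

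Write $g=g_{m_i}(x(\theta))$, and set
$$E=x(\theta),\qquad\dot\theta=s,\qquad w=sb+k_Rg .$$
This satisfies the first equation of (4). At a jump, keep $s$ continuous and choose
$$z_i=\frac{k_R}{s}\,(g_{m_{i-1}}-g_{m_i})(c(\theta_i)),$$
which makes $w$ continuous. Between jumps,
$$\dot w=\dot sb+y,\qquad y=s^2b'+k_Rs\,\frac{dg}{d\theta}.$$
Choose $s(0)>0$ such that $\|w(0)\|=\sigma$, and define
$$\dot s=\frac{D\|w\|-w\cdot(y+k_Ig)}{w\cdot b},\qquad\omega=\frac{w\times(\dot w+k_Ig)}{\|w\|^2},\qquad d=\frac{Dw}{\|w\|}.$$
The first formula says that $w\cdot(\dot w+k_Ig)=D\|w\|$. Hence $\omega\times w=\dot w+k_Ig-d$, which is the second equation of (4).

It remains to bound $\omega$. At a jump, $z_i=O(1/\|w\|)$, so $b$ stays close to $a$ and $s$ stays comparable to $\|w\|$. A detour thus lasts a time $O(1/r)$, during which $\|w\|$ changes by at most one if $r$ is large.

It follows that $\|b-a\|+\|b'\|=O(1/\|w\|)$ at all times. Therefore
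$$s=\|w\|+O(1),\qquad w\cdot b=\|w\|+O(1),\qquad y=O(\|w\|).$$
For $r\ge D$, these give $\dot w=O(\|w\|)$. Hence $\|\omega\|\le\omega_*$, with $\omega_*$ depending only on the observer. If $\|w\|$ reaches $r$, we continue with $\omega=d=0$.

*f) Lower bounds:* Realize the itinerary (9), and let $S(t)=\int_0^t\|w\|\,dt$. For $t\le t_r$, we have $t\le S/r$ and $\theta\le S+O(t)$. Then (5) and (9) give
$$\|w(t)\|^2\ge\sigma^2-C+2(D-F-C/r)\,S(t),\tag{10}$$
where $C$ depends only on the observer.

In case (i), let $D=0$, and take $r$ so large that $C/r\le\varepsilon$ and (8) holds. Evaluate (10) at $t_r$, and bound $S(t_r)$ by integrating (8):
$$\sigma^2-r^2-C\le(F+\varepsilon)\big(2(\sigma+1)t_r-(F-\varepsilon)t_r^2\big).$$
By (8), the ratio $t_r/\sigma$ is bounded. Each of its limit points $\chi$ as $\sigma\to\infty$ satisfies
$$\big(1-(F-\varepsilon)\chi\big)^2\le\frac{2\varepsilon}{F+\varepsilon}.$$
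Since $T(\sigma)\ge t_r$ and $\varepsilon$ is arbitrary, $\liminf T(\sigma)/\sigma\ge1/F$.

In case (ii), realize the itinerary without jumps on a trapped geodesic that attains $\kappa$. During one revolution, $\dot\theta$ varies by a factor $1+O(1/r)$. For large $r$, the time average of $\|g_m\|^2$ over each full revolution is therefore at most $\kappa+\varepsilon$. From (5),
$$\tfrac12(\sigma^2-r^2)\le k_Ik_R(\kappa+\varepsilon)t_r+O(1),$$
which gives the lower bound in (ii). ∎

### B. Proof for Proposition 2

Let $D<F$. By (8), every solution reaches $\|w\|\le r$. Applying (8) again whenever $\|w\|$ rises above $r$ shows that $\|w\|\le r+1$ from then on. Hence, eventually,
$$\mathcal V\le v':=P+\frac{(r+1)^2}{2k_I}.$$
The same $r$ can be used for all $D\le F/2$. Once $\|w\|\le r+1$, the function $\mathcal V$ increases by at most $D(r+1)/k_I$ per unit time. For any $v\in(0,v')$ and all sufficiently small $D$, (7) then gives
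$$\limsup_{t\to\infty}\mathcal V\le v+2D(r+1)/k_I .$$
This proves (i).

Let $D>F$. Choose $r$ so large that the construction in Appendix A(e) applies and $C/r<D-F$. Choose $\sigma^2>r^2+C$. By (10), the constructed solution never reaches $\|w\|=r$. Thus $S(t)\ge rt$, and (10) gives $\|w\|\to\infty$. ∎

### C. Proof for Proposition 3

*a) Two linear functions:* For any real $3\times3$ matrices $A$ and $B$, there is a closed geodesic on which both $\mathrm{tr}[A^TE]$ and $\mathrm{tr}[B^TE]$ are constant. In quaternions, this says that two quadratic forms are constant on a common great circle. Statements of this type go back to Gromov, Milman and Makeev, as described in [12]. We give a direct proof.

Call $\xi\in\mathbb C^3$ isotropic if $\xi^T\xi=0$. The vector
$$\xi=(s^2-t^2,\;i(s^2+t^2),\;2st)^T$$
is nonzero and isotropic for every nonzero $(s,t)\in\mathbb C^2$. Let $\eta=A\xi\times B\xi$. Then $\eta^T\eta$ is a binary form of degree eight, possibly zero, so it vanishes at some nonzero $(s,t)$. Fix the corresponding $\xi$.

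There is a nonzero isotropic $\zeta$ with
$$\zeta^TA\xi=\zeta^TB\xi=0 .$$
If $\eta\ne0$, take $\zeta=\eta$. If $\eta=0$, these equations define a complex subspace of dimension at least two, which contains a nonzero isotropic vector.

After scaling, $\xi=x_1-ix_2$ and $\zeta=y_1+iy_2$, where $(x_1,x_2)$ and $(y_1,y_2)$ are real orthonormal pairs. Complete them to right-handed frames, and define $E_0$ by $E_0x_j=y_j$. Then
$$c(\theta)=E_0\exp(\theta\hat x_3)=y_3x_3^T+\mathrm{Re}\big(e^{-i\theta}\zeta\xi^T\big).$$
Hence $\mathrm{tr}[A^Tc(\theta)]=y_3^TAx_3$ is constant, and likewise for $B$.

*b) Trapped geodesics:* For three affine modes, apply this to the linear parts of $\Psi_1-\Psi_0$ and $\Psi_2-\Psi_0$. All differences between the modes are constant on $c$. A mode that is minimal at one point of $c$ therefore has zero excess on all of $c$. The case of fewer modes follows by repeating a mode.

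For the pair (3),
$$\Psi_+-\Psi_-=-2\sin\vartheta(E)\;\mathrm{tr}[KE^T\hat u].$$
The trace is linear in $E$, so it is constant on some closed geodesic. Since $\sin\vartheta\ge0$, one of the two modes is minimal on that whole geodesic. ∎

### D. Proof for Proposition 4

*a) A geodesic of the nominal mode:* Let
$$a=\frac{(\sqrt{\lambda_2},\sqrt{\lambda_1},0)^T}{\sqrt{\lambda_1+\lambda_2}},\qquad p_*=(a_2,a_1,0)^T,$$
so that $Ka=\sqrt{\lambda_1\lambda_2}\,p_*$. On the closed geodesic $\Gamma=\{E:Ea=p_*\}$, any vectors $x,y$ satisfy
$$x^TEy\ge(x\cdot p_*)(y\cdot a)-\|x\times p_*\|\,\|y\times a\| .$$
With $x=u_1$ and $y=u_1+\beta u_3$, this gives
$$E_{11}+\beta E_{13}\ge a_1a_2-a_1\sqrt{a_2^2+\beta^2}\ge-|\beta|>1-\alpha .$$
Similarly, $E_{22}+\beta E_{23}>1-\alpha$. By (2) and compactness, $\Psi_0$ is the strict minimum whenever $Ea$ is sufficiently close to $p_*$.

*b) A slow motion:* The gradient $g$ of $\Psi_0$ satisfies $\hat g=KE-E^TK$. Solve
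$$\dot E=E(sa-k_Rg)^\wedge,\qquad\dot s=-k_I\,a\cdot g,\qquad E(0)\in\Gamma,\quad s(0)=\sigma,$$
until $s=r$. This solves (4) in the nominal mode, with
$$w=sa,\qquad\omega=\frac{k_I}{s}\,a\times g .$$
We have $\|\omega\|\le k_IG/r\le\omega_{\max}$ for large $r$. Since $\dot g=O(s)$, the acceleration $\|\dot\Omega\|=\|\dot\omega\|$ is bounded independently of $\sigma$. After $s$ reaches $r$, hold $\omega$ constant.

*c) Absence of jumps:* The vector $p=Ea$ satisfies $\dot p=k_R(Ka-EKp)$. Using $\hat a^2=aa^T-I$,
$$\frac{d}{dt}(E\hat aKp)=s\big((p\cdot Ka)p-EKp\big)+O(1).$$
Therefore $y=p-(k_R/s)E\hat aKp$ satisfies
$$\dot y=k_R\big(Ka-(p\cdot Ka)p\big)+O(1/s).$$
For $z=p_*\cdot y$, it follows that
$$\dot z=k_R\sqrt{\lambda_1\lambda_2}\,(1-z^2)+O(1/r),\qquad z(0)=1+O(1/r).$$
Given $\varepsilon\in(0,1)$, choose $r$ so large that $z(0)>1-\varepsilon$ and that $\dot z>0$ whenever $z=1-\varepsilon$. Then $z>1-\varepsilon$ until $t_r$.

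Since $p=y+O(1/r)$, the vector $Ea$ stays as close to $p_*$ as required, and no jump occurs. Finally, (5) gives
$$\tfrac12(\sigma^2-r^2)\le k_I(k_RG^2t_r+P),$$
and $T(\sigma)\ge t_r$ for $r^2>2k_Iv$. ∎

### E. Proof for Proposition 5

*a) Quaternion form:* For cyclic $(j,k,l)$,
$$4q_0^2=1+\mathrm{tr}[E],\qquad4q_j^2=1+2E_{jj}-\mathrm{tr}[E],\qquad4q_0q_j=E_{lk}-E_{kl}.$$
Let $\ell_j=2(\lambda_k+\lambda_l)$ and $\ell=\min_j\ell_j=2(\lambda_2+\lambda_3)$. The condition on the gap is $\delta<3\ell/80$, and (6) becomes
$$\Psi_0=\sum_{j=1}^3\ell_jq_j^2,\qquad\Psi_j=\Psi_0+\ell_jh_j,\qquad h_j=\tfrac18(6q_0^2-q_0q_j-2q_j^2).$$

*b) Flow sets:* If $q_0=0$, then $q_j^2\ge1/3$ for some $j$, so
$$\Delta_0\ge\ell_jq_j^2/4\ge\ell/12>\delta .$$
Next, suppose that $|q_j|\le|q_0|$. Let $x=|q_0|$ and $y=\max\{|q_k|,|q_l|\}$, say $y=|q_k|$. Then
$$2x^2+2y^2\ge1,\qquad8h_j\ge3x^2,\qquad-8h_k\ge2y^2-xy-6x^2 .$$
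Comparing mode $j$ with modes $0$ and $k$ gives $\Delta_j\ge\ell\,(h_j+\max\{0,-h_k\})$.

If $y\le2x$, then $x^2\ge1/10$, and $\Delta_j\ge3\ell/80$. If $y>2x$, then $y^2\ge2/5$, and
$$\Delta_j\ge\tfrac{\ell}{8}(2y^2-xy-3x^2)\ge\tfrac{3\ell}{32}y^2\ge\tfrac{3\ell}{80}.$$
We conclude that
$$\mathcal C_0\subset\{q_0\ne0\},\qquad\mathcal C_j\subset\{|q_j|>|q_0|\}\quad(j=1,2,3).\tag{11}$$
Each $\mathcal C_m$ misses the hyperplane $q_m=0$, which every closed geodesic meets. Hence there is no trapped geodesic, and $\nu\ge1$. For attitude errors of at most $90^\circ$, we have $|q_j|\le|q_0|$ for all $j$, so only the nominal mode can flow.

*c) Critical points:* The critical points of a quadratic form on the unit sphere are its eigenvectors. Those of $\Psi_0$, other than $E=I$, have $q_0=0$. For $j\ge1$,
$$\Psi_j=\tfrac{\ell_j}{8}(6q_0^2-q_0q_j+6q_j^2)+\ell_kq_k^2+\ell_lq_l^2$$
is positive definite. The two diagonals of the $(q_0,q_j)$-plane are eigenvectors, with the distinct eigenvalues $11\ell_j/16$ and $13\ell_j/16$. Every eigenvector is orthogonal to at least one of them, and so it satisfies $|q_j|=|q_0|$. By (11), the family is synergistic.

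*d) Switching number:* On the geodesic $q_2=q_3=0$, we have $h_2=h_3\ge0$, so the minimum is attained by mode $0$ or mode $1$. Their difference $\ell_1h_1$ is a constant plus a sinusoid of period $2\pi$ in $\theta$. An itinerary that uses only these two modes, and jumps when the difference falls to $-\delta$ or rises to $\delta$, has at most two jumps per revolution. Thus $\nu\le2$.

Now take any closed geodesic $c$. Each difference of two modes either vanishes identically on $c$ or has finitely many zeros there. Choose $E'\in c$ away from these finitely many zeros. All modes that are minimal at $E'$ then coincide on $c$. By (11), there is $E''\in c$ at which none of them is minimal. Hence
$$\max_{E',E''\in c}\;\min_m\;\max\{\Delta_m(E'),\Delta_m(E'')\}>0 .$$
This expression is continuous in $c$ and independent of $\delta$. It therefore has a positive minimum $\delta_2$ over all closed geodesics.

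For $\delta<\delta_2$, every closed geodesic has two points that lie in no common flow set. In $L$ revolutions they are visited alternately at least $2L$ times, and each interval of constant mode contains at most one visit. Thus $n_L\ge2L-1$, and $\nu=2$. The remaining statements follow from Propositions 1 and 2. ∎

## References

[1] R. Mahony, T. Hamel and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, no. 5, pp. 1203–1218, 2008.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

[3] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Automatic Control*, vol. 58, no. 11, 2013.

[4] T. Lee, "Global exponential attitude tracking controls on SO(3)," *IEEE Trans. Automatic Control*, vol. 60, no. 10, 2015.

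[5] T.-H. Wu, E. Kaufman and T. Lee, "Hybrid attitude observer on SO(3) with global asymptotic stability," arXiv:1509.01754, 2015.

[6] S. Berkane, A. Abdessameud and A. Tayebi, "A globally exponentially stable hybrid attitude and gyro-bias observer," arXiv:1603.09223, 2016.

[7] S. Berkane, A. Abdessameud and A. Tayebi, "On the design of globally exponentially stable hybrid attitude and gyro-bias observers," arXiv:1605.05640, 2016.

[8] P. Batista, C. Silvestre and P. Oliveira, "Globally exponentially stable cascade observers for attitude estimation," *Control Engineering Practice*, vol. 20, no. 2, 2012.

[9] S. Berkane and A. Tayebi, "Attitude and gyro bias estimation using GPS and IMU measurements," arXiv:1703.05696, 2017.

[10] F. M. Gardner, *Phaselock Techniques*, 3rd ed. Wiley, 2005.

[11] S. W. Shepperd, "Quaternion from rotation matrix," *Journal of Guidance and Control*, vol. 1, no. 3, pp. 223–224, 1978.

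[12] V. L. Dol'nikov and R. N. Karasev, "Dvoretzky type theorems for multivariate polynomials and sections of convex bodies," arXiv:1009.0392, 2010.
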